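\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\Ulo}{\underline{U}}
\newcommand{\Uhi}{\overline{U}}
\newcommand{\Utop}{\overline{\overline{U}}}

\begin{document}

\title{Propaganda, Alternative Media, and Accountability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Raiha, and Shotts show that an alternative media outlet of middling
reliability can destroy electoral accountability when the incumbent may be an
autocrat who controls the mainstream press. I give a short proof of their
characterization of accountability and of the selection it produces. The
setting is theirs: equilibria are symmetric, effort is costly, and an
indifferent voter elects the challenger. The proof computes no posterior
beliefs. It reads the voter's decisions from a two-by-two table and yields one
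necessary and sufficient condition, which covers every challenger, every level
of reliability, and the baseline without alternative media. The table also
gives their voting rule for elections without accountability, provided the
voter consults only the alternative outlet. If he sees both outlets, that rule
needs a correction, which I supply.
\end{abstract}

\noindent A voter who reads praise of the government may be reading the truth
or may be reading propaganda. An outlet beyond the government's reach can tell
him which, but it may also be lying. If he acts on its accusations he is
protected from autocrats. He also dismisses some honest leaders who have
governed well, and so weakens their reason to govern well.

Li, Raiha, and Shotts (2022; henceforth LRS) make this tradeoff precise. Their
main result determines when elections can sustain accountability, which
outlets the voter then follows, and which incumbents survive. In particular,
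accountability can hold when the alternative outlet is very reliable or very
unreliable and yet fail in between. Their argument computes five posterior
expected utilities. It treats the baseline model, the extreme levels of
reliability, two orderings of the thresholds, and several ranges of challenger
quality in turn.

I replace these steps with one calculation. It rests on two features of the
model. An autocrat always generates the same news, namely mainstream praise
together with an accusation. For every other incumbent, an accusation is
independent noise. If payoffs are weighted by joint probabilities instead of
posteriors, the autocrat therefore enters the voter's problem as a single
constant in a single cell, and everything else is a multiple of one affine
function. The accountability theorem then takes a few lines, and LRS's cases
are instances of one condition.

Two remarks delimit what is proved. First, LRS derive their result in the text
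of their article and summarize it as Proposition 2 of an online appendix,
which I have not seen. The statement proved here and the comparison of proofs
both refer to the text of the arXiv version. I know of no other proof, and I
do not treat the extension with endogenous capture that they place in the
appendix. Second, LRS describe the voter as making no use of the mainstream
message once accountability fails. I derive their voting rule under that
restriction. As a claim about equilibria of the unrestricted game, however,
the description is false for some parameters, and I determine exactly which.
Their conditions for accountability are unaffected.

The model, its thresholds, and the effort constraint are due to LRS, who build
on the analysis of media capture in Besley and Prat (2006). Working with joint
probabilities is a standard device in decision theory (Raiffa and Schlaifer
1961), familiar also from obedience constraints (Bergemann and Morris 2016).
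So is summarizing a voting rule by the electoral reward for good news; Li and
Hu (2022) call the analogous quantity incentive power. The contribution here
is the resulting reduction of the LRS model and the correction it reveals.

\section*{Model Setup}

The incumbent privately knows her type. She is \emph{subversive} with
probability $\sigma\in(0,1)$ and \emph{regular} otherwise. A regular incumbent
is a \emph{high} type with probability $\pi\in(0,1)$ and a \emph{low} type
otherwise. Write $l=\sigma/(1-\sigma)$. The incumbent chooses a policy
$x\in\{0,1\}$, which is correct if it equals a uniformly distributed state
$\omega\in\{0,1\}$. Only the high type can learn $\omega$ beforehand, by
exerting unobserved effort at cost $k>0$. Re-election is worth $1$ to every
type.

The mainstream outlet sends a message $m\in\{0,1\}$. Call the incumbent
\emph{praised} if $m=x$ and \emph{criticized} otherwise. A subversive
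incumbent is always praised. Under a regular incumbent, $m=\omega$ with
probability $q\in(\frac12,1)$. The alternative outlet either \emph{accuses}
the incumbent ($r=S$) or \emph{clears} her ($r=NS$). With probability
$\phi\in[0,1]$ it is malicious and accuses everyone. Otherwise it accuses
exactly the subversive type. The incumbent's type, the state, the mainstream
outlet's error, and the alternative outlet's malice are independent.

The voter sees $(x,m,r)$ and votes. His payoff $u$ from re-election is $1$,
$0$, or $-s<0$ according as the incumbent is high, low, or subversive. The
challenger gives him $U_C\in[-s,1]$. As in LRS's inequalities, he elects the
challenger when indifferent.

An \emph{equilibrium} is a perfect Bayesian equilibrium that is symmetric in
the labels $0$ and $1$. Thus uninformed incumbents choose each policy with
probability $\frac12$, and $(x,m)$ matters to the voter only through whether
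$m=x$. When $\phi\in\{0,1\}$ some observations are impossible whatever the
incumbent does, and voting rules refer to the remaining ones. Each of these is
generated with positive probability by the low or the subversive type, so
off-path beliefs play no role. An equilibrium has \emph{accountability} if the
high type exerts effort and chooses $x=\omega$, and every criticized incumbent
is removed.

\section*{Baseline}

I begin with the quantities that do not involve the alternative outlet. Define
the \emph{surplus} of an event $A$ as
\[
V(A)=\frac{\mathbb{E}\left[(u-U_C)\mathbf{1}_A\right]}{1-\sigma}.
\]
Surplus is additive over disjoint events. The surplus of an observation is a
positive multiple of the voter's conditional gain from re-election, so he
re-elects exactly when it is positive.

Let $p\in[1-q,q]$ be the probability that the high type is praised. The low
type is praised with probability $\frac12$. Setting
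\[
g(p)=\pi p\,(1-U_C)-\tfrac12(1-\pi)U_C,\qquad c=l\,(s+U_C),
\]
we therefore have
\begin{equation}\label{eq:surplus}
\begin{gathered}
V(\text{regular and praised})=g(p),\qquad
V(\text{regular and criticized})=g(1-p),\\
V(\text{subversive})=-c.
\end{gathered}
\end{equation}
Since $U_C\in[-s,1]$, the function $g$ is nondecreasing and $c\ge0$. LRS's
three cutoffs for challenger quality come from solving linear inequalities for
$U_C$:
\begin{equation}\label{eq:cutoffs}
\begin{aligned}
g(1-q)\le0&\iff U_C\ge\Ulo:=\frac{\pi(1-q)}{\pi(1-q)+\frac12(1-\pi)},\\
g(q)>c&\iff U_C<\Uhi:=\frac{\pi q-sl}{\pi q+\frac12(1-\pi)+l},\\
g(q)>0&\iff U_C<\Utop:=\frac{\pi q}{\pi q+\frac12(1-\pi)}.
\end{aligned}
\end{equation}
Note that $\Uhi<\Utop$ and $\Ulo<\pi<\Utop$.

The baseline game, which has no alternative outlet, needs no analysis of its
own. An outlet that accuses everyone conveys nothing, so the baseline is the
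case $\phi=1$ of what follows.

\section*{Alternative Media}

A regular incumbent is accused with probability $\phi$, independently of her
competence and of the mainstream message. A subversive incumbent is always
both praised and accused. By \eqref{eq:surplus}, the four observations have
the following surpluses:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & \text{cleared} & \text{accused}\\ \hline
\text{praised} & (1-\phi)\,g(p) & \phi\,g(p)-c\\
\text{criticized} & (1-\phi)\,g(1-p) & \phi\,g(1-p)
\end{array}
\]
Hence the voter re-elects an incumbent who is
\begin{equation}\label{eq:vote}
\begin{array}{ll}
\text{criticized} & \text{if and only if } g(1-p)>0,\\
\text{praised and cleared} & \text{if and only if } g(p)>0,\\
\text{praised and accused} & \text{if and only if } \phi\,g(p)>c.
\end{array}
\end{equation}

An uninformed incumbent's chance of praise does not depend on her policy, so
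she is willing to randomize. Only the high type has a decision to make. She
can \emph{shirk} (stay uninformed), \emph{work} (learn $\omega$ and match it),
or \emph{sabotage} (learn $\omega$ and choose the other policy). These bring
praise with probabilities $\frac12$, $q$, and $1-q$. Learning $\omega$ and
then ignoring it is strictly worse than shirking. Let $D$ be a regular
incumbent's probability of re-election when praised minus her probability when
criticized. Relative to shirking,
\begin{equation}\label{eq:effort}
\text{work gains }\ (q-\tfrac12)D-k,\qquad
\text{sabotage gains }\ -(q-\tfrac12)D-k.
\end{equation}
Symmetric play is thus equilibrium play exactly when the voter follows
\eqref{eq:vote} and the high type uses only options that are best according to
\eqref{eq:effort}. (After an effort decision that she never takes, assign her
any optimal symmetric policy rule.)

\paragraph{Accountability}

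LRS's two thresholds for the probability of malice are
\[
\phi_e=1-\frac{k}{q-\frac12}\qquad\text{and, when }U_C<\Utop,\qquad
\phi_v=\frac{c}{g(q)}.
\]
I allow $\phi_v$ to exceed $1$. The interval $(\phi_e,\phi_v]$ is empty if
$\phi_v\le\phi_e$.

\begin{proposition}[Li, Raiha, and Shotts]\label{prop:main}
An equilibrium with accountability exists if and only if
\[
\Ulo\le U_C<\Utop,\qquad k\le q-\tfrac12,\qquad\text{and}\qquad
\phi\notin(\phi_e,\phi_v].
\]
In any such equilibrium, if $\phi\le\phi_v$ the voter re-elects exactly those
incumbents who are praised and cleared. If $\phi>\phi_v$ he re-elects exactly
those who are praised.
\end{proposition}

\begin{proof}
Set $p=q$. By \eqref{eq:vote}, criticism leads to removal if and only if
$g(1-q)\le0$. If also $g(q)\le0$, nobody is re-elected and costly effort is
not optimal. So accountability requires $g(1-q)\le0<g(q)$, which by
\eqref{eq:cutoffs} is the first condition. Given that condition,
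\eqref{eq:vote} is the stated voting rule, so $D=1-\phi$ if $\phi\le\phi_v$
and $D=1$ otherwise. Since $D\ge0$, \eqref{eq:effort} shows that work is
optimal if and only if $k\le(q-\frac12)D$. This says that $k\le q-\frac12$ and
that $\phi\le\phi_e$ whenever $\phi\le\phi_v$.
\end{proof}

LRS's cases can now be read off, because $\phi_e<1$ and, by
\eqref{eq:cutoffs}, $\phi_v<1$ exactly when $U_C<\Uhi$. They presume
$\Ulo<\Uhi$, which Proposition \ref{prop:main} does not require. Under that
presumption:
\begin{itemize}
\item If $U_C\in[\Ulo,\Uhi)$ and $k\le q-\frac12$, accountability is
impossible exactly for $\phi\in(\phi_e,\phi_v]$. This interval is empty in
their Figure 1 and nonempty in their Figure 2.
\item If $U_C\in[\Uhi,\Utop)$, then $\phi_v\ge1$. Accountability is possible
exactly for $\phi\le\phi_e$, and the voter then uses both outlets.
\item For all other $U_C$, accountability is impossible.
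\item In the baseline, $\phi=1$, accountability is possible exactly when
$U_C\in[\Ulo,\Uhi)$ and $k\le q-\frac12$.
\end{itemize}

\paragraph{Selection}

Under accountability, the voting rule in Proposition \ref{prop:main} re-elects
the high, low, and subversive types with probabilities
\[
\bigl(q(1-\phi),\ \tfrac12(1-\phi),\ 0\bigr)\ \text{ if }\phi\le\phi_v,
\qquad
\bigl(q,\ \tfrac12,\ 1\bigr)\ \text{ if }\phi>\phi_v.
\]
These are LRS's conclusions about selection. In the first region the autocrat
is always removed, and more malice means that fewer high types survive. In the
second the autocrat always survives, and malice has no further effect.

Now consider elections without effort, in which the mainstream message says
nothing about competence. For $U_C<\pi$, LRS's remaining threshold is
$\phi_a=c/(\pi-U_C)$. Part (a) below is their voting rule. Parts (b) and (c)
describe what happens when the voter sees both outlets, as the model
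specifies.

\begin{proposition}\label{prop:noeffort}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose the voter can condition only on $r$. Then the high type
shirks. If $U_C\ge\pi$, the voter removes every incumbent. If $U_C<\pi$, he
removes the incumbent exactly when she is accused and $\phi\le\phi_a$.
\item[(b)] In the unrestricted game, suppose the high type shirks. If
$U_C\ge\pi$, the voter removes every incumbent. If $U_C<\pi$, he removes the
incumbent exactly when she is both praised and accused and $\phi\le2\phi_a$.
This play fails to be an equilibrium if and only if $U_C<\pi$ and
$k/(q-\frac12)<\phi\le2\phi_a$.
\item[(c)] The unrestricted game has an equilibrium in which the vote depends
at most on $r$ if and only if $U_C\ge\pi$, or $\phi=0$, or $\phi>2\phi_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A vote based on $r$ alone gives $D=0$, so the high type shirks. Since
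$g(p)+g(1-p)=\pi-U_C$, the columns of the table sum to $(1-\phi)(\pi-U_C)$ and
$\phi(\pi-U_C)-c$. Their signs give the rule.

(b) Put $p=\frac12$ and $g(\frac12)=\frac12(\pi-U_C)$ in \eqref{eq:vote} to
obtain the rule. It gives $D=-\phi$ if $U_C<\pi$ and $\phi\le2\phi_a$, and
$D=0$ otherwise. By \eqref{eq:effort}, shirking fails to be optimal exactly
when the first case holds and $(q-\frac12)\phi>k$.

(c) Such a vote gives $D=0$, so the high type shirks and the rule is the one
in (b). That rule depends at most on $r$ exactly in the listed cases, and in
those cases (b) shows that it is part of an equilibrium.
\end{proof}

LRS's conditions $U_C<\pi$ and $\phi\le\phi_a$ thus remain sufficient for a
voter who expects no effort to act on accusations against a praised incumbent.
What fails is their statement that the mainstream message goes unused when
$\phi\in(\phi_e,\phi_v]$ or $U_C<\Ulo$. By (c), it is used in every
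equilibrium whenever $U_C<\pi$ and $0<\phi\le2\phi_a$. The reason is that a
propagandist never criticizes, so criticism refutes an accusation.

For example, take $\pi=\frac12$, $q=\frac34$, $s=\frac35$, $l=\frac1{16}$,
$k=\frac15$, $U_C=\frac25$, and $\phi=\frac14$. Then $\Ulo=\frac13$,
$\Uhi=\frac{27}{55}$, $\phi_e=\frac15$, $\phi_v=\frac12$, and
$\phi_a=\frac58$. Accountability is impossible, and the rule in (a) removes
every accused incumbent. But an incumbent who is accused and criticized is
certainly regular. She is worth $\pi=\frac12>U_C$, so the voter strictly
prefers to keep her.

\section*{Implications}

The same calculation has two further consequences.

\paragraph{Accountability versus backsliding}

By Proposition \ref{prop:main}, an equilibrium that both sustains
accountability and removes autocrats exists exactly when $\Ulo\le U_C<\Utop$
and $\phi\le\min\{\phi_e,\phi_v\}$. Randomized effort does not soften the
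breakdown at intermediate reliability. Suppose $U_C<\Utop$ and
$\phi\in(\phi_e,\phi_v]$. Then $\phi g(p)\le\phi g(q)\le c$ for every feasible
$p$, so a praised and accused incumbent is removed and $D\le1-\phi$. By
\eqref{eq:effort}, work is strictly worse than shirking. In every equilibrium
in this range, therefore, the autocrat is removed and the high type works with
probability zero.

\paragraph{Criticism as a credential}

Because criticism proves that the press is free, a regular incumbent may want
to attract it. Consider the exceptional case of Proposition
\ref{prop:noeffort}(b), where $U_C<\pi$ and $k/(q-\frac12)<\phi\le2\phi_a$,
and set $p=1-q$. Then $g(1-p)\ge g(\frac12)>0$ and
$\phi g(p)\le\phi g(\frac12)\le c$, so \eqref{eq:vote} gives $D\le-\phi$ and
\eqref{eq:effort} makes sabotage optimal. Thus whenever shirking is not an
equilibrium, there is one in which the high type pays to learn the correct
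policy and then avoids it. In particular, an equilibrium exists for all
parameters. Szeidl and Szucs (2024) also obtain bad policies chosen to provoke
criticism, through voters' belief in an elite conspiracy. Here the incentive
arises with a voter whose model of the world is correct.

\section*{References}

\noindent Bergemann, Dirk, and Stephen Morris. 2016. ``Bayes Correlated
Equilibrium and the Comparison of Information Structures in Games.''
\emph{Theoretical Economics} 11:487--522.

\medskip\noindent Besley, Timothy, and Andrea Prat. 2006. ``Handcuffs for the
Grabbing Hand? Media Capture and Government Accountability.'' \emph{American
Economic Review} 96:720--736.

\medskip\noindent Li, Anqi, and Lin Hu. 2022. ``Electoral Accountability and
Selection with Personalized Information Aggregation.'' arXiv:2009.03761.

\medskip\noindent Li, Anqi, Davin Raiha, and Kenneth W. Shotts. 2022.
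``Propaganda, Alternative Media, and Accountability in Fragile Democracies.''
\emph{Journal of Politics} 84(2). arXiv:1909.11836.

\medskip\noindent Raiffa, Howard, and Robert Schlaifer. 1961. \emph{Applied
Statistical Decision Theory}. Boston: Graduate School of Business
Administration, Harvard University.

\medskip\noindent Szeidl, Adam, and Ferenc Szucs. 2024. ``The Political
Economy of Alternative Realities.'' Working paper.

\end{document}
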